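# Response-guided model-X knockoffs for FDR control with smooth feature densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-X knockoffs are generated without reference to the response. Efficient exact samplers are known only for structured feature distributions, and errors of larger order than $n^{-1/2}$ in that distribution can invalidate the filter. We relax both restrictions by letting the response guide the construction. Each feature is moved along a vector of residuals, by an amount set by one Langevin step.

For any positive, continuously differentiable feature density known up to a constant, the resulting filter controls the false discovery rate (FDR) in finite samples, for every antisymmetric statistic and with no model for the response. For a binary response, a signed version controls the prespecified directional FDR with respect to monotonicity nulls. These guarantees use a computable check. Under bounds on the second and third derivatives of the log-density, the check is asymptotically free when the main sample and a pilot sample are both much larger than $\log^3(np)$.

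Under similar regularity conditions, the filter is doubly robust for every statistic. Up to logarithmic factors, its FDR inflation vanishes if the error in the estimated score function is $o(1)$ and its product with a regression error is $o(n^{-1/2})$. In a strongly log-concave example the filter has high power with $O(p)$ observations, whereas asymptotically exchangeable knockoffs drawn row by row without the response are powerless for $n=o(p^{4/3}/\log p)$.

## 1 Introduction

An investigator who records many measurements on each patient usually wants to know which of them affect an outcome, and often which of them raise its risk. A linear model for the outcome may be hard to defend. The model-X knockoff filter (Candès et al., 2018) dispenses with such a model, but it requires an accurate model for the features and a way to sample knockoffs from it.

We observe $n\ge3$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The features $X\in\mathbb R^p$ have a positive, continuously differentiable density $f=e^{-V}$. The response has an unknown conditional density $q(y\mid x)$ with respect to some $\sigma$-finite measure. The null features are $\mathcal H_0\equiv\{j\in[p]: q(y\mid x)\text{ does not depend on }x_j\}$, and a selected set $\hat{\mathcal S}$ has

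$$\mathrm{FDR}\equiv\mathbb E\,\frac{|\hat{\mathcal S}\cap\mathcal H_0|}{|\hat{\mathcal S}|\vee1}.\tag{1}$$

For $Y\in[0,1]$, write $m(x)\equiv\mathbb E(Y\mid X=x)$. Given target signs $d_j\in\{\pm1\}$, let

$$\mathcal H_0^d\equiv\{j: a\mapsto m(x+a\,d_j\mathbf e_j)\text{ is non-increasing for every }x\}.$$

The *prespecified directional FDR* is (1) with $\mathcal H_0^d$ in place of $\mathcal H_0$. In a logistic regression, for instance, $\mathcal H_0^d=\{j:d_j\beta_j\le0\}$.

Freestone, Tarr, Muller and Keich (2026) introduced this criterion for the fixed-design Gaussian linear model. They showed that knockoffs in that model can be built after a partial look at the response, and they asked for response-guided knockoffs under model-X assumptions. We give such a construction and show that it eases both the sampling problem and the sensitivity to the feature model.

The idea is geometric. An ordinary knockoff column lies at distance of order $\sqrt n$ from its feature, so any defect of the sampler accumulates over $n$ rows. Yet a single direction in $\mathbb R^n$, that of the residuals, can carry the evidence that the feature matters. A generator that sees the response can use this direction alone, and then needs to move a null column only a distance of order one. On that scale a smooth density is nearly Gaussian.

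Our results are as follows.

1. If $f$ is known up to a constant, our filter controls the FDR in finite samples for every $p$, every $q$ and every antisymmetric statistic. For binary responses, its signed version controls the prespecified directional FDR (Theorem 1).
2. Under smoothness bounds, null features and their knockoffs are exchangeable up to a total variation error of order $\log^{3/2}(np)/\sqrt{n\wedge N}$, where $N$ is the size of a pilot sample. No sparsity, graphical structure or log-concavity is assumed (Theorem 2).
3. If $f$ is estimated with a sufficiently regular error, then $\sqrt n$ enters the FDR bound only through the product of the score error and a regression error. This again holds for every statistic (Theorem 3 and Proposition 2).
4. Under the same conditions, simple statistics find most of any $k\gtrsim1/\alpha$ features whose average partial effects exceed this product by a large multiple of $\sqrt{\log(p/(\alpha k))/n}$ (Theorem 4).

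### 1.1 Review of the model-X knockoff filter

Let $\mathbf X\in\mathbb R^{n\times p}$ have rows $X_i$ and columns $\mathbf X_j$, and let $\mathbf y=(Y_i)$. Model-X knockoffs $\tilde{\mathbf X}$ have two defining properties. Swapping $\mathbf X_j$ with $\tilde{\mathbf X}_j$ preserves the law of $(\mathbf X,\tilde{\mathbf X})$, and $\tilde{\mathbf X}$ is independent of $\mathbf y$ given $\mathbf X$. The analyst computes statistics $\mathbf W\in\mathbb R^p$ subject to one condition.

**Condition 1 (Antisymmetry).** Swapping feature $j$ with its knockoff changes the sign of $W_j$ and leaves the other statistics unchanged.

Selective SeqStep+ (SSS+; Barber and Candès, 2015) at level $\alpha\in(0,1)$ selects $\{j:W_j\ge\tau\}$, where

$$\tau\equiv\min\Big\{u\in\{|W_1|,\dots,|W_p|\}\setminus\{0\}:\ \frac{1+\#\{j:W_j\le-u\}}{\#\{j:W_j\ge u\}\vee1}\le\alpha\Big\},\qquad\min\emptyset\equiv\infty .$$

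With exact knockoffs this controls the FDR at level $\alpha$.

Section 2 develops our filter and its error guarantees. Section 3 studies power, and Section 4 discusses limitations. Proofs are in Appendix A.

## 2 Methods

### 2.1 Limitations of knockoffs that ignore the response

#### 2.1.1 An estimated density

Suppose $X\sim\mathcal N(\delta\mathbf 1,\mathbf I_p)$ is independent of $Y$, with $p\ge1/\alpha$ fixed. An analyst who assumes $\delta=0$ may draw independent standard normal knockoffs. The statistic $W_j=\sum_i(X_{ij}-\tilde X_{ij})$ then has law $\mathcal N(n\delta,2n)$. If $\delta\sqrt n\to\infty$, every feature is selected with probability tending to one, so the FDR tends to one. A guarantee for all statistics thus demands an accuracy that a sample of size comparable to $n$ does not generally provide.

#### 2.1.2 A known density

Even a known, well-conditioned density need not admit useful knockoffs. Let $p$ be a power of two and let $\mathbf Q$ be an orthogonal matrix with entries $\pm p^{-1/2}$. Put $X=\mathbf Q^\top A$, where the coordinates of $A$ are independent with density proportional to $e^{-v}$, and let

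$$v(a)=\frac{a^2}2-\frac{\cos(\nu a)}{2\nu^2},\qquad \nu=p^{1/6},\qquad \mathbb P(Y=1\mid X)=\frac1{1+e^{-\boldsymbol\beta^\top X}}.\tag{2}$$

Half of the $\beta_j$ equal $p^{-1/2}$ and the rest are zero. Here $\frac12\mathbf I\preceq\nabla^2V\preceq\frac32\mathbf I$.

**Proposition 1.** *In model (2), draw each row $\tilde X_i$ independently from a common kernel given $X_i$, without using $\mathbf y$. The kernel may depend on $f$, $\boldsymbol\beta$ and $n$. Let $\gamma_j$ be the total variation distance between the laws of $(\mathbf X,\tilde{\mathbf X})$ before and after swapping feature $j$. Suppose that $p\to\infty$, $p^{-1}\sum_j\gamma_j\to0$ and $n=o(p^{4/3}/\log p)$. Then, for any statistics satisfying Condition 1, SSS+ at a fixed level makes $o(p)$ discoveries in expectation.*

Since the kernel may depend on $\boldsymbol\beta$, screening the features on a separate sample does not help. We use this example as a benchmark in Section 3.

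### 2.2 Response-guided model-X knockoff filter

The filter has four ingredients. They are fixed in advance or learned from an independent pilot sample, on which we condition.

- A continuously differentiable *working potential* $\hat V$. If $f$ is known, take $\hat V=V+\text{constant}$.
- An optional *guide* $Z_i$, drawn independently for each row from a positive density $\kappa(z\mid X_i)$ that is continuously differentiable in $X_i$.
- *Weights* $r_j(y,z)\in[-1,1]$. Write $r_{ij}=r_j(Y_i,Z_i)$ and $\mathbf r_i=(r_{ij})_{j\le p}$. In Section 2.5 these are residuals.
- A *separation parameter* $s>0$ and a symmetric matrix $\mathbf J$ such that $\boldsymbol\Gamma\equiv2s\mathbf I-s^2\mathbf J\succ0$.

Put $U(x,z)\equiv\hat V(x)-\log\kappa(z\mid x)$ and $\ell\equiv\log(np)$. Derivatives of $U$ are always taken in $x$. With $\odot$ denoting the entrywise product, define

$$H(\mathbf u)\equiv\sum_{i=1}^nU\big(X_i-n^{-1/2}\,\mathbf r_i\odot\mathbf u,\ Z_i\big),\qquad\mathbf u\in\mathbb R^p .$$

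The knockoffs are

$$\tilde X_{ij}\equiv X_{ij}-\frac{t_j\,r_{ij}}{\sqrt n},\qquad \mathbf t\equiv-s\nabla H(\mathbf 0)+\boldsymbol\omega,\tag{3}$$

where $\boldsymbol\omega\sim\mathcal N(\mathbf 0,\boldsymbol\Gamma)$ is independent of everything else. Given the ingredients, this costs one gradient evaluation per observation and one Gaussian draw.

Swapping feature $j$ is the map $T_j$ on $(\mathbf X,\mathbf t,\mathbf y,\mathbf Z)$ that replaces $(\mathbf X_j,t_j)$ by $(\tilde{\mathbf X}_j,-t_j)$. By (3), it exchanges $\mathbf X_j$ and $\tilde{\mathbf X}_j$ and fixes all other columns. We allow any statistics $\mathbf W(\mathbf X,\mathbf t,\mathbf y,\mathbf Z)$ that satisfy Condition 1 for these maps. This includes all the usual functions of $(\mathbf X,\tilde{\mathbf X},\mathbf y)$.

The knockoffs (3) are in general only approximately exchangeable, but the discrepancy can be computed. Writing $\|\mathbf u\|_\Gamma^2=\mathbf u^\top\boldsymbol\Gamma^{-1}\mathbf u$, set

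$$\Lambda_j\equiv H(t_j\mathbf e_j)-H(\mathbf 0)+\tfrac12\big\|\mathbf t-2t_j\mathbf e_j+s\nabla H(t_j\mathbf e_j)\big\|_\Gamma^2-\tfrac12\|\boldsymbol\omega\|_\Gamma^2,\tag{4}$$

$$E_j\equiv H(\mathbf 0)-H\big(\operatorname{sign}(t_j)\sqrt\ell\,\mathbf e_j\big).\tag{5}$$

When $f$ is known and $j$ is null, $\Lambda_j$ is the log-odds of the observed configuration against the swapped one. A very strong signal can have a large $\Lambda_j$, so we exempt features with large $E_j$, which is rare under the null.

> **Algorithm 1: Response-guided model-X knockoff filter**
>
> **Input:** $\mathbf X$, $\mathbf y$, the four ingredients, a level $\alpha\in(2/n,1)$ and a tolerance $\epsilon\ge0$.
>
> 1. Draw the guides and compute the weights.
> 2. Construct $\mathbf t$ and $\tilde{\mathbf X}$ by (3).
> 3. Compute statistics $\mathbf W$ satisfying Condition 1.
> 4. Let $\hat{\mathcal S}_0$ be the output of SSS+ at level $\alpha_0\equiv(\alpha-2/n)e^{-\epsilon}$.
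> 5. Say that $j$ *passes the check* if $\Lambda_j\le\epsilon$ or $E_j\ge\ell$.
> 6. **Return** $\hat{\mathcal S}=\hat{\mathcal S}_0$ if all its members pass, and $\hat{\mathcal S}=\emptyset$ otherwise.

For $Y\in\{0,1\}$, we call the filter *signed* if, for every $j$,

$$d_j(2y-1)\,r_j(y,z)\ge0\ \text{ for all }(y,z),\qquad\text{and}\qquad W_j>0\ \Rightarrow\ t_j>0.\tag{6}$$

Replacing $W_j$ by $W_j1\{W_jt_j>0\}$ enforces the second requirement and preserves Condition 1. This is the analogue of the sign screening of Freestone et al. (2026).

**Theorem 1.** *Suppose $\hat V-V$ is constant. For any $p$, any $q$, any choice of the other ingredients and any statistics satisfying Condition 1, Algorithm 1 controls the FDR at level $\alpha$. If $Y$ is binary and the filter is signed, it controls the prespecified directional FDR at level $\alpha$.*

For directional claims about a non-binary response, replace $Y$ throughout by a Bernoulli variable with mean $h(Y)$, for a fixed $h$ with values in $[0,1]$. The nulls then concern $\mathbb E\{h(Y)\mid X=x\}$.

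Theorem 1 is useful only if the check rarely fails. This is where smoothness enters.

**Condition 2 (Smoothness).** There is $K\ge1$ such that:

1. $U(\cdot,z)$ is $C^3$, with $\|\partial_j\nabla U\|_2\le K$ and $\|\partial_j^2\nabla U\|_2\le K$ everywhere, for every $j$;
2. $K^{-1}\le s\le K$ and $K^{-1}\mathbf I\preceq\boldsymbol\Gamma\preceq K\mathbf I$.

With no guide, the first part holds for any potential $\sum_lv_l(\mathbf b_l^\top x)$ in which the $v_l''$ and $v_l'''$ are uniformly bounded and the matrix with rows $\mathbf b_l$ has bounded operator norm. Well-conditioned linear mixtures of logistic or Student variables are examples. If $\|\mathbf J\|_{\mathrm{op}}\le L$ with $L\ge1$, the second part holds with $s=1/L$ and $K=3L$.

From now on, $C,C_0,c$ denote positive constants that depend only on $K$. Define

$$\mathbf J^\star\equiv\mathbb E\big[\operatorname{diag}(\mathbf r_1)\nabla^2U(X_1,Z_1)\operatorname{diag}(\mathbf r_1)\big],\qquad\delta_J\equiv\max_j\|(\mathbf J-\mathbf J^\star)\mathbf e_j\|_2,\qquad\rho\equiv\ell\,\delta_J+\frac{\ell^{3/2}}{\sqrt n}.$$

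**Theorem 2.** *Assume Condition 2 and $\rho\le1$. With probability at least $1-5/n$, every feature satisfies $|\Lambda_j|\le C_0\rho$ or $E_j\ge\ell$. In particular, $\mathbb P(\hat{\mathcal S}=\hat{\mathcal S}_0)\ge1-5/n$ whenever $\epsilon\ge C_0\rho$.*

*If also $\hat V-V$ is constant, then for each $j\in\mathcal H_0$ the swap $T_j$ changes the law of $(\mathbf X,\mathbf t,\mathbf y,\mathbf Z)$ by at most $C\rho$ in total variation.*

Only the individual columns of $\mathbf J$ need to be accurate. If $\mathbf J$ is the empirical version of $\mathbf J^\star$ on $N$ fresh pilot observations, inequality (A4) below gives $\rho\le C\ell^{3/2}/\sqrt{n\wedge N}$ with probability at least $1-1/n$. Hence, when $\ell^3=o(n\wedge N)$, we may let $\epsilon\to0$. Algorithm 1 then agrees with ordinary SSS+ at level $\alpha-o(1)$, with probability tending to one.

### 2.3 Related literature

The closest work is Freestone et al. (2026). They use a perturbed response to allocate separation among fixed-X knockoffs, and their proof compares densities across a reflection. We use the response to choose the direction in which each feature moves, and our randomness comes from the features. Drawing an auxiliary guide and conditioning on it is a form of data fission (Leiner et al., 2025).

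Exact model-X samplers exist for Gaussian, hidden Markov and low-treewidth models, among others (Candès et al., 2018; Sesia et al., 2019; Bates et al., 2021). Bates et al. also show that exact sampling of nontrivial knockoffs from a black-box density takes exponential time. We avoid that bound by giving up exact exchangeability while keeping finite-sample FDR control.

The law of $\mathbf t$ is the Gaussian knockoff formula of Candès et al. (2018), applied to a score vector. It parallels the whitened estimator of Li and Fithian (2021) and the summary-statistic knockoffs of He et al. (2022). It is also a Langevin proposal (Roberts and Tweedie, 1996), and (4) is a Metropolis–Hastings log-ratio.

Our passage from log-odds to FDR uses the leave-one-out argument of Barber, Candès and Samworth (2020). Their robustness bound covers every statistic, but involves a sum of model errors over the $n$ rows. Fan et al. (2025) obtain asymptotic control under weaker requirements for particular statistics. The semi-knockoffs of Reyero-Lobo et al. (2026) impute features using the response. They rely on a specific loss-difference statistic, and their doubly robust error control is conjectured.

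Products of errors are familiar in tests of a single conditional independence hypothesis (Shah and Peters, 2020; Niu et al., 2024) and in the estimation of average partial effects (Klyne and Shah, 2023). To our knowledge, the next two subsections give the first bound of this kind that holds for every knockoff statistic.

### 2.4 Extension to an estimated feature density

Let $\xi_j\equiv\partial_j(V-\hat V)$ be the error in the $j$th coordinate of the score.

**Condition 3 (Regular score error).** The potentials $V$ and $\hat V$ are $C^3$. For every $j$, the functions $|\partial_j^2V|$, $|\partial_j\xi_j|$ and $|\partial_j^2\xi_j|$ are at most $K$, and $\mathbb E\exp\{\xi_j(X)^2/K^2\}\le2$.

This condition does not require the error to be small. We measure its size by

$$\delta_V\equiv\max_j\{\mathbb E\,\xi_j(X)^2\}^{1/2},\qquad b\equiv\max_j\big|\mathbb E\{r_j(Y,Z)\,\xi_j(X)\}\big| .$$

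**Theorem 3.** *Under Conditions 1–3, Algorithm 1 satisfies*

$$\mathrm{FDR}\le\alpha\exp\Big\{C\Big(\sqrt{n\ell}\;b+\ell\sqrt{\delta_V}+\frac{\ell^{3/2}}{\sqrt n}\Big)\Big\}+\frac5n .$$

*If $Y$ is binary and the filter is signed, the same bound holds for the prespecified directional FDR.*

The factor $\sqrt n$ multiplies only $b$, which a good choice of weights makes much smaller than $\delta_V$.

### 2.5 A concrete implementation

Suppose $Y\in[0,1]$, after a transformation if necessary. Let $\hat m:\mathbb R^p\to(0,1)$ be a smooth pilot estimate of $m$, and put $\delta_m^2\equiv\mathbb E\{\hat m(X)-m(X)\}^2$. Given $X$, independently draw a synthetic response and a noisy copy of the features:

$$Y^*\sim\mathrm{Bernoulli}(\hat m(X)),\qquad X^*\sim\mathcal N(X,\sigma^2\mathbf I).$$

Take $Z=(Y^*,X^*)$ and

$$r_j(Y,Z)\equiv d_j\,w_j(X^*)\,(Y-Y^*),\qquad w_j:\mathbb R^p\to[0,1].\tag{7}$$

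The default is $w_j\equiv1$, in which case $X^*$ can be omitted. For binary $Y$, these weights satisfy the first part of (6). They move only the rows with $Y\ne Y^*$, which are the rows kept by local case-control sampling (Fithian and Hastie, 2014).

The first part of Condition 2 holds, with a larger constant, if $\hat V$ and $\operatorname{logit}\hat m$ obey its derivative bounds, $\operatorname{logit}\hat m$ has bounded gradient, and $\sigma$ is bounded below.

Define $\theta_j\equiv\mathbb E\{r_j(Y,Z)\,\partial_jU(X,Z)\}$, so that $\mathbb E\,t_j=s\sqrt n\,\theta_j$.

**Proposition 2.** *Assume Conditions 2 and 3 and use the weights (7). Then $b\le\delta_V\delta_m$. If $m$ is $C^1$ with bounded gradient, then also*

$$\big|\theta_j-d_j\,\mathbb E\{w_j(X^*)\,\partial_jm(X)\}\big|\le\delta_V\delta_m .$$

For fixed $K$, Theorem 3 therefore gives $\mathrm{FDR}\le\alpha+o(1)$, uniformly over the statistics, whenever

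$$\ell^3=o(n),\qquad\delta_V=o(\ell^{-2}),\qquad\delta_V\,\delta_m=o\big((n\ell)^{-1/2}\big).$$

For example, when $p$ is polynomial in $n$, both errors may be of order $n^{-1/3}$. Ordinary knockoffs can have FDR tending to one at that accuracy (Section 2.1.1).

The proposition also identifies the effects that the filter detects. With $f$ known and $w_j\equiv1$, $\theta_j$ is the average derivative of $m$ in the target direction (Stoker, 1986). Other weights detect effects that average to zero. Indeed, if $j\notin\mathcal H_0^d$, then $d_j\partial_jm>0$ on some ball. A nonzero continuous $w_j$ supported on that ball gives $\theta_j>0$ for all small $\sigma$, by dominated convergence.

## 3 Results on power

### 3.1 A general guarantee

We consider two simple statistics. If no $\theta_j$ is negative, take $W_j=t_j$. In general, take $W_j=t_j1\{t_j'>0\}$, where $\mathbf t'$ is an independent copy of $\mathbf t$ computed from a second sample of size $n$. The second choice screens out strong effects in the wrong direction. Both satisfy Condition 1 and the second part of (6).

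**Theorem 4.** *Assume Conditions 2 and 3. For all $j$ and $u>0$,*

$$\mathbb P\big(|t_j-s\sqrt n\,\theta_j|\ge u\big)\le2e^{-cu^2}.\tag{8}$$

*Suppose further that $\rho\le1$ and $\epsilon\ge C_0\rho$, and let $\mathcal S$ be a fixed set of $k\ge4/\alpha_0$ features with $\sqrt n\,\theta_j\ge\mu>0$. With the statistics above, Algorithm 1 satisfies*

$$\mathbb E\,\frac{|\hat{\mathcal S}\cap\mathcal S|}{k}\ge1-\frac{20\,p}{\alpha_0k}\,e^{-c\mu^2}-\frac5n .$$

By (8), an effect that is a large multiple of $n^{-1/2}$ gives $t_j$ the correct sign with high probability, whatever the dimension. The factor $p/k$ comes from ranking the features by $|t_j|$. Theorems 1 and 3 allow any other swap-invariant ranking.

### 3.2 The example of Section 2.1.2

In model (2), take $\hat V=V$, $\hat m\equiv\frac12$, $w_j\equiv1$ and $d_j=1$, and omit $X^*$. Then $(Y-Y^*)^2$ is independent of $X$ with mean $\frac12$, so $\mathbf J^\star=\frac12\mathbb E\{v''(A_1)\}\mathbf I$ is known. Take $\mathbf J=\mathbf J^\star$ and $s=1$. Since $\|\partial_j^2\nabla V\|_2\le\nu/(2\sqrt p)$, Conditions 2 and 3 hold with $K=2$.

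The variable $\boldsymbol\beta^\top X$ has mean zero and bounded variance, so

$$\theta_j=\beta_j\,\mathbb E[m(X)\{1-m(X)\}]\ge c\beta_j .$$

Apply Theorem 4 with $k=p/2$, $\mu=c\sqrt{n/p}$ and $\epsilon=C_0\rho$. There is a constant $B$, depending only on $\alpha$, such that for large $p$ and all $n\ge Bp$ the filter finds at least 99% of the signals in expectation. Its FDR is at most $\alpha$ by Theorem 1. The knockoffs of Proposition 1 find a vanishing fraction of the signals whenever $n=o(p^{4/3}/\log p)$.

## 4 Discussion

Independence from the response is part of the usual definition of model-X knockoffs, but FDR control does not require it. For smooth densities, dropping it gives a sampler based on gradients, directional control for binary responses, and double robustness, with no restriction on the statistics beyond antisymmetry.

The construction has limitations. Each feature is compared with its knockoff along one direction, so the weights determine which effects can be found. The smoothness bounds are uniform in $x$, the constants are not optimised, and we have not assessed the method numerically.

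Discrete features are covered only indirectly. Suppose each recorded feature is a non-decreasing function of the corresponding coordinate of a latent vector with a known smooth density. Null features remain null after the latent vector is drawn from its conditional law given the features, so Theorem 1 applies to the imputed vector. A comparable construction for general discrete distributions remains open.

## Appendix A: Proofs

### A.1 Key lemmas for Theorems 1–4

We treat the two error criteria together. Let $\mathcal N_0=\mathcal H_0$ in the ordinary case and $\mathcal N_0=\mathcal H_0^d$ in the signed case. Every real $a$ is called *admissible* in the ordinary case, and every $a>0$ in the signed case. Thus $W_j>0$ always implies that $t_j$ is admissible. Write

$$X_i^{j,a}\equiv X_i-\frac{a\,r_{ij}}{\sqrt n}\,\mathbf e_j,\qquad D_j(a)\equiv\sum_{i=1}^n\big\{(V-\hat V)(X_i^{j,a})-(V-\hat V)(X_i)\big\}.$$

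The first lemma is the leave-one-out device of Barber et al. (2020).

**Lemma A1.** *Let $\tau_j$ be the SSS+ threshold at level $\alpha_0$ after $W_j$ is replaced by $|W_j|$, and let $M_j\equiv1+\#\{l\ne j:W_l\le-\tau_j\}$. Then $\tau_j$ and $M_j$ are invariant under $T_j$, and*

$$\frac{1\{j\in\hat{\mathcal S}_0\}}{|\hat{\mathcal S}_0|\vee1}\le\alpha_0\frac{1\{W_j\ge\tau_j\}}{M_j},\qquad\sum_{j=1}^p\frac{1\{W_j\le-\tau_j\}}{M_j}\le1 .$$

*Proof.* Invariance follows from Condition 1. If $j\in\hat{\mathcal S}_0$, then $\tau_j=\tau$ and $M_j\le\alpha_0|\hat{\mathcal S}_0|$, which gives the first inequality.

Let $I=\{j:W_j\le-\tau_j\}$, and take $j,l\in I$ with $\tau_j\le\tau_l$. Both $W_j$ and $W_l$ are at most $-\tau_j$. Making either one positive therefore produces the same counts at the threshold $\tau_j$, so $\tau_l\le\tau_j$. All members of $I$ thus share one threshold, and $M_j\ge|I|$ for $j\in I$. ∎

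**Lemma A2.** *Let $\pi$ be the joint density of $(\mathbf X,\mathbf t,\mathbf y,\mathbf Z)$ and let $j\in\mathcal N_0$. Wherever $t_j$ is admissible,*

$$\pi\le e^{\Lambda_j+D_j(t_j)}\,\pi\circ T_j,\tag{A1}$$

*with equality if $j\in\mathcal H_0$. For each fixed admissible $a$,*

$$\mathbb E\exp\{H(\mathbf 0)-H(a\mathbf e_j)-D_j(a)\}\le1.\tag{A2}$$

*Proof.* We first show that, for admissible $a$,

$$q(Y_i\mid X_i)\le q(Y_i\mid X_i^{j,a}).\tag{A3}$$

Equality holds for $j\in\mathcal H_0$. In the signed case, (6) shows that a row with $Y_i=1$ moves in the direction $-d_j\mathbf e_j$, which cannot decrease $m$. A row with $Y_i=0$ moves in the direction $d_j\mathbf e_j$, which cannot decrease $1-m$. This proves (A3).

The joint density is

$$\pi\propto\prod_iq(Y_i\mid X_i)\cdot\exp\Big\{-H(\mathbf 0)-\sum_i(V-\hat V)(X_i)-\tfrac12\|\mathbf t+s\nabla H(\mathbf 0)\|_\Gamma^2\Big\}.$$

The map $T_j$ fixes the weights. It replaces $X_i$ by $X_i^{j,t_j}$, the function $H$ by $H(t_j\mathbf e_j+\cdot)$, and $\mathbf t$ by $\mathbf t-2t_j\mathbf e_j$. Hence (A1) follows from (4) and (A3).

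The expectation in (A2) equals

$$\int\prod_iq(y_i\mid x_i)\,f(x_i^{j,a})\,\kappa(z_i\mid x_i^{j,a}).$$

By (A3), it does not decrease when $q(y_i\mid x_i)$ is replaced by $q(y_i\mid x_i^{j,a})$. For fixed $(y_i,z_i)$ the map $x_i\mapsto x_i^{j,a}$ is a translation, so the resulting integral equals one. ∎

**Lemma A3.** *For $\eta\ge0$, let $\mathcal B_\eta$ be the event that some $j$ satisfies $\max_\pm D_j(\pm\sqrt\ell)>\eta$, or satisfies both $E_j<\ell$ and $D_j(t_j)>\eta$. Then the FDR of Algorithm 1 with respect to $\mathcal N_0$ is at most $\alpha e^\eta+\mathbb P(\mathcal B_\eta)$.*

*Proof.* Let $\mathcal F$ be the event that $\mathcal B_\eta$ fails and some selected null has $E_j\ge\ell$. On $\mathcal F$, the exponent in (A2) is at least $\ell-\eta$ for some null $j$ and some admissible $a\in\{\pm\sqrt\ell\}$. Markov's inequality gives $\mathbb P(\mathcal F)\le2pe^{\eta-\ell}=2e^\eta/n$.

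Outside $\mathcal B_\eta\cup\mathcal F$, every selected null has $\Lambda_j\le\epsilon$ and $D_j(t_j)\le\eta$. By Lemma A1, the false discovery proportion is then at most

$$\alpha_0\sum_{j\in\mathcal N_0}\frac{1\{W_j\ge\tau_j,\ \Lambda_j+D_j(t_j)\le\epsilon+\eta\}}{M_j}.$$

For fixed $(\mathbf y,\mathbf Z)$, the map $T_j$ is a linear involution of $(\mathbf X,\mathbf t)$, so it preserves Lebesgue measure. By (A1), the $j$th summand has expectation at most

$$e^{\epsilon+\eta}\int\frac{1\{W_j\ge\tau_j\}}{M_j}\,\pi\circ T_j=e^{\epsilon+\eta}\,\mathbb E\,\frac{1\{W_j\le-\tau_j\}}{M_j}.$$

Summing over $j$ with Lemma A1, the FDR is at most $e^\eta(\alpha_0e^\epsilon+2/n)+\mathbb P(\mathcal B_\eta)$. The bracket equals $\alpha$. ∎

The next identity shows that the linear and quadratic terms of (4) cancel.

**Lemma A4.** *Let $\boldsymbol\Delta_j(a)\equiv\nabla H(a\mathbf e_j)-\nabla H(\mathbf 0)-a\mathbf J\mathbf e_j$ and $\boldsymbol\Delta\equiv\boldsymbol\Delta_j(t_j)$. Then*

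$$\Lambda_j=\int_0^{t_j}\mathbf e_j^\top\boldsymbol\Delta_j(a)\,da-t_j\,\mathbf e_j^\top\boldsymbol\Delta+s\,\boldsymbol\Delta^\top\boldsymbol\Gamma^{-1}\boldsymbol\omega+\frac{s^2}2\|\boldsymbol\Delta\|_\Gamma^2 .$$

*Proof.* By (3) and the definition of $\boldsymbol\Gamma$,

$$\mathbf t-2t_j\mathbf e_j+s\nabla H(t_j\mathbf e_j)=\boldsymbol\omega-\frac{t_j}s\,\boldsymbol\Gamma\mathbf e_j+s\boldsymbol\Delta .$$

Expanding the squared norms in (4) gives the last three terms of the lemma, together with

$$-\frac{t_j\omega_j}s+\frac{t_j^2\,\Gamma_{jj}}{2s^2}=-t_j\,\partial_jH(\mathbf 0)-\frac{t_j^2J_{jj}}2 .$$

Here we used $\omega_j=t_j+s\,\partial_jH(\mathbf 0)$. Adding $H(t_j\mathbf e_j)-H(\mathbf 0)$ to this expression gives the integral. ∎

**Lemma A5.** *If $(X,Z)$ has density $e^{-P(x,z)}$ and $\partial_j^2P\le L$, then $\mathbb E\,e^{a\,\partial_jP(X,Z)}\le e^{La^2/2}$ for every real $a$. In particular, $\mathbb E(\partial_jP)^2\le L$.*

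*Proof.* Taylor's theorem gives $P(x-a\mathbf e_j,z)\le P(x,z)-a\,\partial_jP(x,z)+La^2/2$. Hence

$$1=\int e^{-P(x-a\mathbf e_j,z)}\ge e^{-La^2/2}\,\mathbb E\,e^{a\partial_jP}.$$

Expanding at $a=0$ gives the second claim. ∎

### A.2 Proof of Theorem 1

If $\hat V-V$ is constant, then $D_j\equiv0$ and $\mathcal B_0$ is empty. Apply Lemma A3 with $\eta=0$. ∎

### A.3 Proof of Theorem 2

The vector $\nabla^2H(\mathbf 0)\mathbf e_j$ is the average of $n$ independent vectors $r_{ij}\,\mathbf r_i\odot\partial_j\nabla U(X_i,Z_i)$, each with norm at most $K$ and mean $\mathbf J^\star\mathbf e_j$. Its expected distance from that mean is at most $K/\sqrt n$. Changing one observation changes the distance by at most $2K/n$. By the bounded differences inequality, with probability at least $1-e^{-\ell}$,

$$\|\{\nabla^2H(\mathbf 0)-\mathbf J^\star\}\mathbf e_j\|_2\le\frac{K(1+\sqrt{2\ell})}{\sqrt n}.\tag{A4}$$

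The term $\boldsymbol\Delta^\top\boldsymbol\Gamma^{-1}\boldsymbol\omega$ in Lemma A4 needs care, because the Cauchy–Schwarz inequality would cost a factor $\sqrt p$. Put

$$\boldsymbol\chi_j\equiv\boldsymbol\Gamma^{-1}\boldsymbol\omega-\mathbf e_j\,\omega_j/\Gamma_{jj}.$$

This Gaussian vector is uncorrelated with $\omega_j$, and its covariance is $\boldsymbol\Gamma^{-1}-\mathbf e_j\mathbf e_j^\top/\Gamma_{jj}\preceq K\mathbf I$. The vector $\boldsymbol\Delta_j(t_j)$ is a function of $(\mathbf X,\mathbf y,\mathbf Z,\omega_j)$, so it is independent of $\boldsymbol\chi_j$. Each of the bounds

$$|\omega_j|\le\sqrt{2K\ell},\qquad|\boldsymbol\Delta_j(t_j)^\top\boldsymbol\chi_j|\le\sqrt{2K\ell}\,\|\boldsymbol\Delta_j(t_j)\|_2\tag{A5}$$

therefore fails with probability at most $2e^{-\ell}$. So (A4) and (A5) hold for all $j$ with probability at least $1-5pe^{-\ell}=1-5/n$. We work on this event.

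Since $|\partial_j^2H|\le K$ and $-\partial_jH(\mathbf 0)=(t_j-\omega_j)/s$, Taylor's theorem gives

$$E_j\ge\sqrt\ell\,\frac{|t_j|-|\omega_j|}s-\frac{K\ell}2 .$$

Using only the first bound in (A5), we obtain

$$E_j<\ell\quad\Longrightarrow\quad|t_j|\le C\sqrt\ell.\tag{A6}$$

Fix $j$ with $E_j<\ell$. The second derivative of $a\mapsto\nabla H(a\mathbf e_j)$ is

$$-n^{-3/2}\sum_ir_{ij}^2\,\mathbf r_i\odot\partial_j^2\nabla U(X_i^{j,a},Z_i),$$

whose norm is at most $K/\sqrt n$. By (A4) and (A6), for $|a|\le|t_j|$,

$$\|\boldsymbol\Delta_j(a)\|_2\le|a|\Big(\delta_J+C\sqrt{\ell/n}\Big)+\frac{Ka^2}{2\sqrt n}\le\frac{C\rho}{\sqrt\ell}.$$

By (A5) and $\Gamma_{jj}\ge1/K$, we also have $|\boldsymbol\Delta^\top\boldsymbol\Gamma^{-1}\boldsymbol\omega|\le C\sqrt\ell\,\|\boldsymbol\Delta\|_2$. The first three terms in Lemma A4 are thus at most $C\rho$ in absolute value, and the fourth is at most $C\rho^2/\ell\le C\rho$. This proves the first part.

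For the second part, equality in (A1) shows that the total variation distance is $\mathbb E(1-e^{-\Lambda_j})_+$. This is at most $C_0\rho+5/n+\mathbb P(E_j\ge\ell)$. The last probability is at most $2e^{-\ell}$ by (A2), and $1/n\le\rho$. ∎

### A.4 Proof of Theorem 3

By Taylor's theorem and Condition 3,

$$|D_j(a)|\le|a|\,\Big|\frac1{\sqrt n}\sum_ir_{ij}\,\xi_j(X_i)\Big|+\frac{a^2}{2n}\sum_i|\partial_j\xi_j(X_i)|+\frac{K|a|^3}{6\sqrt n}.\tag{A7}$$

For the first sum, the Cauchy–Schwarz inequality and the tail bound in Condition 3 give, for integers $k\ge2$,

$$\mathbb E|r_j\xi_j|^k\le\delta_V\big(\mathbb E\,\xi_j^{2k-2}\big)^{1/2}\le\delta_V\sqrt{2(k-1)!}\;K^{k-1}\le\frac{k!}2\,(2K\delta_V)\,K^{k-2}.$$

Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) then shows that, with probability at least $1-2e^{-\ell}$,

$$\Big|\frac1{\sqrt n}\sum_ir_{ij}\,\xi_j(X_i)\Big|\le\sqrt n\,b+2\sqrt{K\delta_V\ell}+\frac{K\ell}{\sqrt n}.$$

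For the second sum, Lemma A5 gives $\mathbb E(\partial_jV)^2\le K$. The function $\xi_j\,(\partial_j\xi_j)\,f$ and its $j$th partial derivative are therefore integrable, so that derivative integrates to zero. Hence

$$\mathbb E(\partial_j\xi_j)^2=\mathbb E\big[\xi_j\,(\partial_j\xi_j\,\partial_jV-\partial_j^2\xi_j)\big]\le K(\sqrt K+1)\,\delta_V .$$

By Hoeffding's inequality, with probability at least $1-e^{-\ell}$,

$$\frac1n\sum_i|\partial_j\xi_j(X_i)|\le C\sqrt{\delta_V}+K\sqrt{\ell/n}.$$

These two bounds and (A6) hold for all $j$ with probability at least $1-5/n$. On that event, (A7) gives

$$|D_j(a)|\le\eta\equiv C\Big(\sqrt{n\ell}\,b+\ell\sqrt{\delta_V}+\frac{\ell^{3/2}}{\sqrt n}\Big)$$

for $a=\pm\sqrt\ell$, and also for $a=t_j$ when $E_j<\ell$. Thus $\mathbb P(\mathcal B_\eta)\le5/n$, and Lemma A3 completes the proof. ∎

### A.5 Proof of Proposition 2

Given $X$, the variables $Y$, $Y^*$ and $X^*$ are independent. Hence $|\mathbb E(r_j\mid X)|\le|m(X)-\hat m(X)|$, and the Cauchy–Schwarz inequality gives $b\le\delta_V\delta_m$.

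The pair $(X,Z)$ has density $e^{-P}$ with $P=U+V-\hat V$, and $\partial_j^2P\le2K$. By Lemma A5, $\partial_jP$ is integrable. Averaging over $Y$ and then integrating by parts in $x_j$ at fixed $z$,

$$\mathbb E(r_j\,\partial_jP)=d_j\,\mathbb E\big[w_j(X^*)\{m(X)-Y^*\}\,\partial_jP\big]=d_j\,\mathbb E\{w_j(X^*)\,\partial_jm(X)\}.$$

Finally, $\theta_j=\mathbb E(r_j\,\partial_jP)-\mathbb E(r_j\xi_j)$, and the last term is at most $b$ in absolute value. ∎

### A.6 Proof of Theorem 4

With $P$ as above, $\partial_jU=\partial_jP-\xi_j$. Lemma A5 and Condition 3 show that $r_j\,\partial_jU$ has sub-Gaussian norm at most $C$. Since

$$t_j-s\sqrt n\,\theta_j=\frac s{\sqrt n}\sum_i\{r_{ij}\,\partial_jU(X_i,Z_i)-\theta_j\}+\omega_j,$$

inequality (8) follows.

Put $u=s\mu/2$. After decreasing $c$, (8) gives

$$\mathbb P(W_j<u)\le4e^{-c\mu^2}\quad(j\in\mathcal S),\qquad\mathbb P(W_j\le-u)\le2e^{-c\mu^2}\quad(j\in[p]).$$

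For the screened statistic, the second bound holds because $W_j\le-u$ requires both $t_j'>0$ and $t_j\le-u$. If $\mathbb E\,t_j\le-u/2$, the first event is a deviation of at least $u/2$. Otherwise the second is.

Consider the event that at least $k/2$ members of $\mathcal S$ have $W_j\ge u$ and at most $\alpha_0k/4$ features have $W_j\le-u$. By Markov's inequality, it fails with probability at most $\{8+8p/(\alpha_0k)\}e^{-c\mu^2}$. On this event, the ratio in SSS+ at $u$ is at most

$$\frac{1+\alpha_0k/4}{k/2}\le\alpha_0,$$

so $\hat{\mathcal S}_0\supseteq\{j:W_j\ge u\}$. By Theorem 2, $\hat{\mathcal S}=\hat{\mathcal S}_0$ with probability at least $1-5/n$. The expected fraction of $\mathcal S$ that is missed is therefore at most $\{12+8p/(\alpha_0k)\}e^{-c\mu^2}+5/n$, which gives the stated bound. ∎

### A.7 Proof of Proposition 1

Throughout, $p$ is large and constants are absolute. Swapping coordinates of a row and its knockoff moves between the corners of a box. We show that a large box has many corners that are atypical for $f$, which forces the knockoffs to lie close to the features.

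*Step 1: a typical set.* Let $\mathbf q_l$ be the rows of $\mathbf Q$. Expanding the exponential in the density of $A_1$ gives $\varphi\equiv\mathbb E\cos(\nu A_1)=\{1+o(1)\}\,p^{-1/3}/4$. Define

$$F(x)\equiv\frac1p\sum_le^{\mathrm i\nu\,\mathbf q_l^\top x},\qquad\mathcal T\equiv\{x:|F(x)|\ge\varphi/2\}.$$

Hoeffding's inequality for the real part gives $\mathbb P(X\notin\mathcal T)\le e^{-p\varphi^2/8}=o(1/p)$. The $A_l$ are symmetric and uniformly sub-Gaussian. We may therefore choose $h_0=C_1\sqrt{\log p}$ so that each coordinate of $X$ exceeds $h_0/2$ in absolute value with probability at most $p^{-4}$.

*Step 2: large boxes.* Put $\lambda=C_2\,p^{2/3}\log p$. Consider a box with corners $x_0+\frac12\sum_{j\in I}\pm h_j\mathbf e_j$, where $0\le h_j\le h_0$ and $\Sigma\equiv\sum_{j\in I}h_j^2\ge\lambda$. We claim that at most half of its corners lie in $\mathcal T$.

Let $c_{ll'}=(p/\Sigma)\sum_{j\in I}h_j^2q_{lj}q_{l'j}$. Orthogonality of $\mathbf Q$ gives

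$$\frac1{p^2}\sum_{l,l'}c_{ll'}^2=\frac{\sum_{j\in I}h_j^4}{\Sigma^2}\le\frac{h_0^2}\lambda .$$

So at most a fraction $4h_0^2/\lambda$ of the pairs $(l,l')$ have $c_{ll'}>1/2$. Write $\operatorname{av}$ for the average over corners. Since $|\cos a|\le e^{-a^2/2}$ for $|a|\le\pi/2$, and $\nu h_0/\sqrt p\to0$,

$$\operatorname{av}|F|^2\le\frac1{p^2}\sum_{l,l'}\prod_{j\in I}\Big|\cos\frac{\nu h_j(q_{lj}-q_{l'j})}2\Big|\le\frac1{p^2}\sum_{l,l'}e^{-\nu^2\Sigma(1-c_{ll'})/(4p)}\le\frac{4h_0^2}\lambda+e^{-\nu^2\lambda/(8p)}.$$

For large $C_2$ this is at most $\varphi^2/8$, and Markov's inequality proves the claim.

*Step 3: the knockoffs are close to the features.* Let $\bar\gamma=p^{-1}\sum_j\gamma_j$ and $\mathcal G=\{j:\gamma_j\le1/2\}$. Then $\mathcal G$ omits at most $2p\bar\gamma$ features. Let $R$ be the law of one row $(x,\tilde x)$, let $\bar R$ be its average over all swaps, and put $\psi=(dR/d\bar R)^{1/2}$. In this step $T_j$ swaps coordinate $j$ of one row. The Hellinger affinity is multiplicative over rows and is at least one minus the total variation distance. For $j\in\mathcal G$, therefore,

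$$\int(\psi-\psi\circ T_j)^2\,d\bar R\le2(1-2^{-1/n})\le\frac2n .$$

Put $h_j=|x_j-\tilde x_j|$. Scan the indices $j\in\mathcal G$ with $h_j\le h_0$ in order, closing a block whenever its sum of $h_j^2$ reaches $\lambda$. Let $L$ be the number of closed blocks. The blocks are invariant under swaps, and

$$\sum_{j\in\mathcal G}h_j^2\,1\{h_j\le h_0\}\le2\lambda(L+1).$$

For a closed block $I$, let $\operatorname{av}$ and $\operatorname{var}$ refer to a uniformly random swap within $I$. By Step 2,

$$\tfrac12(\operatorname{av}\psi)^2\le\operatorname{av}\big[(\operatorname{av}\psi)^2\,1\{x\notin\mathcal T\}\big]\le2\operatorname{var}\psi+2\operatorname{av}\big[\psi^2\,1\{x\notin\mathcal T\}\big].$$

The Poincaré inequality on the cube gives $\operatorname{var}\psi\le\frac14\sum_{j\in I}\operatorname{av}(\psi-\psi\circ T_j)^2$. Hence

$$\operatorname{av}\psi^2\le\frac54\sum_{j\in I}\operatorname{av}(\psi-\psi\circ T_j)^2+4\operatorname{av}\big[\psi^2\,1\{x\notin\mathcal T\}\big].$$

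Sum over the disjoint blocks and integrate against the swap-invariant measure $\bar R$. This gives $\mathbb E\,L\le5p/(2n)+4p\,\mathbb P(X\notin\mathcal T)$, so

$$\sum_{j\in\mathcal G}\mathbb E\big[h_j^2\,1\{h_j\le h_0\}\big]\le C\lambda\,(1+p/n).\tag{A8}$$

*Step 4: few discoveries.* Define $\gamma_j'$ in the same way as $\gamma_j$, but for the law of $(\mathbf X,\tilde{\mathbf X},\mathbf y)$. Two Bernoulli laws whose logits differ by $a$ have Kullback–Leibler divergence at most $a^2/8$. By Pinsker's inequality,

$$\gamma_j'\le\gamma_j+\mathbb E\min\Big\{1,\ \frac{\|\mathbf X_j-\tilde{\mathbf X}_j\|_2}{4\sqrt p}\Big\}.$$

By Step 1, some entry of $\mathbf X_j-\tilde{\mathbf X}_j$ exceeds $h_0$ in absolute value with probability at most $2np^{-4}+\gamma_j$. Averaging over $j$, and using (A8) with Jensen's inequality, gives

$$\bar\gamma'\equiv\frac1p\sum_j\gamma_j'\le4\bar\gamma+2np^{-4}+\frac{C\sqrt{\lambda(n+p)}}p\longrightarrow0 .$$

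Order the features by decreasing $|W_j|$, breaking ties by index. This order is invariant under swaps. For fixed $k$, let $\zeta_j=\operatorname{sign}(W_j)$ if $j$ is among the first $k$ features and $\zeta_j=0$ otherwise, and put $G_k=\sum_j\zeta_j$. For $l\ne j$, swapping $j$ negates $\zeta_j\zeta_l$, so $|\mathbb E\,\zeta_j\zeta_l|\le\gamma_j'$. Hence

$$\mathbb E\,G_k^2\le p+p^2\bar\gamma'=o(p^2)\quad\text{uniformly in }k .$$

The increments of $G_k$ are at most one in absolute value. Applying this bound on an arbitrarily fine fixed grid of values of $k/p$ therefore gives $\mathbb E\max_k|G_k|=o(p)$. Finally, if SSS+ at level $\alpha$ selects $\hat{\mathcal S}$, then $\max_k|G_k|\ge(1-\alpha)|\hat{\mathcal S}|$. So $\mathbb E|\hat{\mathcal S}|=o(p)$. ∎
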